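\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\rms}[1]{\|#1\|_{\mathbb E}}
\newcommand{\ee}{\mathrm e}
\newcommand{\cut}{\operatorname{cut}}

\title{\bf Matching lower and upper error bounds for sphere-constrained high-index saddle dynamics with Lipschitz Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the order of the smallest worst-case error with which the sphere-constrained index-$k$ saddle dynamics in $\R^d$, $d\ge k+3$, can be approximated on a fixed time interval from $N$ evaluations of the force and of Hessian-vector products, over energies with a bounded force on the sphere and a bounded, Lipschitz Hessian. Let $p=1$ for deterministic methods and $p=3/2$ for randomized methods in the root-mean-square sense. The optimal error is of order $\min\{1,(k/N)^p\}$ for the $k$ directional vectors and of order $N^{-p}$ for the position, with constants independent of $k$ and $d$. Thus no deterministic method improves, on this class, the first order proved by Zhang, Zhang and Zheng for their semi-implicit scheme, and the factor $k$ in the cost of that scheme is necessary if all directional vectors are returned. The position is driven by all $k$ vectors, yet the number of evaluations it requires does not grow with the index. We attain this bound by a multilevel scheme that never forms the directional vectors.

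\medskip
\noindent{\bf Keywords} Saddle point, Constrained saddle dynamics, Lower bound, Query complexity, Multilevel method

\noindent{\bf MR Subject Classification} 37M05, 65L20, 65L70, 65Y20
\end{abstract}

\section{Introduction}
High-index saddle dynamics \cite{YZZ}, which is closely related to the gentlest ascent dynamics \cite{EZ}, searches for a saddle point of Morse index $k$ by evolving a position together with $k$ orthonormal directional vectors. Its trajectories supply the connections in the solution landscape of an energy \cite{YYZ}, so the accuracy of the whole trajectory is of interest. For states of unit norm, such as Bose--Einstein condensates, one uses the sphere-constrained version introduced in \cite{YHZ}.

First-order error estimates on a finite time interval are known for the explicit schemes without and with the constraint \cite{Z3,Z3c}, and for the unconstrained semi-implicit scheme \cite{Luo}, one of whose motivations is to reduce the number of queries to the model. Zhang, Zhang and Zheng \cite{Z3s} proved the first-order estimate for the semi-implicit scheme on the sphere, assuming a Lipschitz Hessian. The role of a large index was raised in \cite{Z3c}, where the error constant is made independent of $k$ in an averaged norm by taking relaxation parameters of size $O(1/k)$. More recent works treat space-time discretizations \cite{ZZZhu}, local convergence to constrained saddle points \cite{DuShi,HuGr} and asymptotic stability \cite{SZZZ}. The finite-time estimates are upper bounds for particular schemes, each of which applies the Hessian to at least $k$ vectors per step. They leave open whether the order or the factor $k$ can be improved by some other method.

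For general initial value problems with a Lipschitz right-hand side, the optimal error from $N$ evaluations is of order $N^{-1}$ for deterministic methods \cite{Kac87} and $N^{-3/2}$ for randomized ones \cite{Kac04,HM,Daun}; see \cite{Hei} for Banach spaces. These results do not settle our questions. Their lower bounds perturb the right-hand side freely, whereas the saddle dynamics is generated by one scalar function, and the equation of the position involves only the force, which is one derivative smoother than the Hessian. They also count an evaluation of the entire right-hand side as one query, which hides the factor $k$. Lower bounds proportional to $k$ are known for computing $k$ leading eigenvectors of a fixed matrix from matrix-vector products \cite{SER}, but they do not concern trajectories.

In this paper we answer both questions for $d\ge k+3$, under the regularity assumed in \cite{Z3s} and on a fixed interval $[0,T]$. Let $p=1$ for deterministic and $p=3/2$ for randomized methods. By Theorems \ref{thm:up}, \ref{thm:lowv} and \ref{thm:lowx}, the smallest worst-case root-mean-square error attainable with $N$ queries has the following order, with constants independent of $k$ and $d$.
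\begin{center}
\begin{tabular}{lcc}\hline
Output & Hessian-vector products & Full Hessians\\ \hline
position, or one directional vector & $N^{-p}$ & $N^{-p}$\\
all $k$ directional vectors & $\min\{1,(k/N)^p\}$ & $N^{-p}$\\ \hline
\end{tabular}
\end{center}
The deterministic lower bounds persist when each linear solve of the semi-implicit scheme counts as a single query. The less expected entry is the first one: to a given accuracy, the position needs only a fraction of order $1/k$ of the products needed for the vectors that drive it.

We use several known ideas. The link between the directional vectors and a linear equation is that of the continuous QR method \cite{DRV}, and projectors serve as the unknowns of constrained saddle dynamics in \cite{HuGr}. Our upper bound uses the randomized Runge--Kutta step of \cite{Daun,KW}, nested iteration \cite{Hac}, and the distribution of accuracy over levels familiar from sparse grids and multilevel Monte Carlo methods \cite{BG,DH}. Our lower bounds use bump functions as in \cite{Bak,Kac04} and the conditioning of Haar matrices as in \cite{RSF}. The new ingredients are a recursion that applies the moving projector at all grid points for the order of cost of one application, and a family of energies that encodes a sum of unknown matrices in the saddle dynamics.

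Section 2 states the problem and the query model. Section 3 collects auxiliary estimates, which we use in Section 4 to construct and analyze the multilevel scheme. Section 5 proves the lower bounds, and Section 6 discusses the scope of the results.

\section{Problem formulation and query model}
For an energy $E\in C^2(\R^d)$ write $F=-\nabla E$ and $J=-\nabla^2E$. For $1\le k\le d-1$, the sphere-constrained index-$k$ saddle dynamics \cite{YHZ} is
\begin{equation}\label{sd}
\left\{\begin{aligned}
\dot x&=\Big(I-xx^\top-2\sum_{j=1}^kv_jv_j^\top\Big)F(x),\\
\dot v_i&=\Big(I-xx^\top-v_iv_i^\top-2\sum_{j=1}^{i-1}v_jv_j^\top\Big)J(x)v_i+xv_i^\top F(x),\quad 1\le i\le k.
\end{aligned}\right.
\end{equation}
We consider it on $[0,T]$ with orthonormal initial vectors $x_0,v_{1,0},\dots,v_{k,0}$. By \cite{YHZ}, the vectors $x(t),v_1(t),\dots,v_k(t)$ are then orthonormal for all $t$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the spectral norm, and $L,T>0$ are fixed.

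\medskip
\noindent{\bf Assumption A:} $\|F(0)\|\le L$, $\|J(x)\|\le L$ and $\|J(x)-J(x')\|\le L\|x-x'\|$ for all $x,x'\in\R^d$.
\medskip

The assumption of \cite{Z3s} is phrased through a splitting of $F$ into a linear and a nonlinear part. It implies ours with $2L$ in place of $L$, and ours implies it with zero linear part.

A \emph{method} knows $L,T,k,d$ and the initial vectors, and learns about $E$ through at most $N$ queries. Each query may depend on the earlier answers and may be placed anywhere in $\R^d$. All rules are measurable, and the computation between queries is unrestricted. A \emph{randomized} method may also use random numbers independent of $E$. We distinguish three kinds of queries, each of which returns $E(x)$, $F(x)$ and one further quantity:
\begin{itemize}
\item a \emph{product query} $(x,u)$ returns $J(x)u$;
\item a \emph{solve query} $(x,u,S)$, with a matrix $S$ such that $\|S\|<1/L$, returns $(I-SJ(x))^{-1}u$;
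\item a \emph{Hessian query} $x$ returns $J(x)$, and can therefore replace either of the others.
\end{itemize}
For instance, the scheme of \cite{Z3s} with step size $\tau$ updates the directional vectors by
\begin{align*}
\tilde v_{i,n}=v_{i,n-1}&+\tau\Big(I-x_nx_n^\top-2\sum_{j<i}v_{j,n}v_{j,n}^\top\Big)J(x_n)\tilde v_{i,n}\\
&-\tau v_{i,n-1}v_{i,n-1}^\top J(x_n)v_{i,n-1}+\tau x_n\tilde v_{i,n}^\top F(x_n),
\end{align*}
followed by vector transport and orthonormalization. Multiplying by $(I-\tau x_nF(x_n)^\top)^{-1}$ shows that, for small $\tau$, this takes one product query and one solve query. The scheme thus uses $O(k/\tau)$ queries, and its error is $O(\tau)$ for each fixed $k$ \cite[Theorem 4.2]{Z3s}.

For a random vector or matrix $X$ let $\rms X=(\mathbb E\|X\|^2)^{1/2}$, which is just $\|X\|$ in the deterministic case. The errors of outputs $\hat x$ and $\hat v_i$ are
\[
\mathrm{err}^x=\sup_E\sup_{0\le t\le T}\rms{\hat x(t)-x(t)},\qquad
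\mathrm{err}^{v_i}=\sup_E\sup_{0\le t\le T}\rms{\hat v_i(t)-v_i(t)},
\]
where $E$ ranges over the energies satisfying Assumption A. We treat the two settings together by putting
\[
p=1\ \text{ for deterministic methods},\qquad p=3/2\ \text{ for randomized methods}.
\]
From now on $Q$ and $c$ are positive constants that may change from line to line. They, and the constants in $O(\cdot)$, \emph{depend only on $L$ and $T$}.

\section{Auxiliary estimates}
We first express the directional vectors through a linear equation. Define
\[
A(x)=(I-xx^\top)J(x)+xF(x)^\top .
\]
On the closed unit ball, Assumption A gives $\|F\|\le2L$ and $\|A\|\le3L$, and $A$ is $6L$-Lipschitz. Each of $A(x)u$ and $A(x)^\top u$ costs one product query.

Call a path $\xi$ \emph{admissible} if it maps $[0,T]$ into the closed unit ball and is $2L$-Lipschitz. For $s,t\in[0,T]$, let $\Phi_\xi(t,s)$ be the propagator from $s$ to $t$ of $\dot y=A(\xi(t))y$. Then $\Psi_\xi(t,s):=\Phi_\xi(s,t)^\top$ is the propagator of $\dot y=-A(\xi(t))^\top y$. Both have norm at most $\kappa:=\ee^{3LT}$. For $0\le i\le k$ put $\mathcal W_i=\operatorname{span}\{v_{1,0},\dots,v_{i,0}\}$, and let $P_{\xi,i}(t)$ be the orthogonal projector onto $\Phi_\xi(t,0)\mathcal W_i$. Since $\Psi_\xi(t,s)^\top\Phi_\xi(t,s)=I$,
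\begin{equation}\label{transport}
\Phi_\xi(t,s)\operatorname{ran}P_{\xi,i}(s)=\operatorname{ran}P_{\xi,i}(t),\qquad
\Psi_\xi(t,s)\ker P_{\xi,i}(s)=\ker P_{\xi,i}(t).
\end{equation}

\begin{lem}\label{lem:lin}
Under Assumption A, the position $x$ in \eqref{sd} is admissible and $P_{x,i}=\sum_{j\le i}v_jv_j^\top$. In particular,
\begin{equation}\label{xeq}
\dot x=(I-xx^\top)F(x)-2P_{x,k}F(x).
\end{equation}
Moreover, $q_i(t):=(I-P_{x,i-1}(t))\Phi_x(t,0)v_{i,0}$ satisfies $\|q_i\|\ge1/\kappa$ and $v_i=q_i/\|q_i\|$.
\end{lem}
\begin{proof}
Orthonormality gives $\|\dot x\|\le\|F(x)\|\le2L$. With $V=[v_1,\dots,v_k]$, the second equation of \eqref{sd} reads $\dot V=A(x)V-VU$, where $U$ is upper triangular with $U_{ii}=v_i^\top Jv_i$ and $U_{ji}=2v_j^\top Jv_i$ for $j<i$. The solution of $\dot R=UR$, $R(0)=I$, is upper triangular with positive diagonal, and $\frac{d}{dt}(VR)=A(x)VR$. Hence $\Phi_x(t,0)V(0)=V(t)R(t)$. This identifies $P_{x,i}$ and gives $q_i=R_{ii}v_i$. Finally, $q_i(t)=\Phi_x(t,0)(v_{i,0}-u)$ for some $u\in\mathcal W_{i-1}$, and $\|v_{i,0}-u\|\ge1$.
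\end{proof}

Call a function $g$ on $[0,T]$ \emph{regular} if $g$ and $\dot g$ are bounded by $Q$ and $\dot g$ is $Q$-Lipschitz. The product of two regular functions is regular. A regular function satisfies
\begin{equation}\label{second}
\big\|g(t)-\tfrac12\big(g(t-H)+g(t+H)\big)\big\|\le QH^2,
\end{equation}
and its piecewise linear interpolant with mesh size $H$ has error at most $QH^2$.

\begin{lem}\label{lem:reg}
Let Assumption A hold, let $\xi$ be admissible and let $0\le i\le k$. The functions $P_{\xi,i}$, $\Phi_\xi(\cdot,0)$, $\Phi_\xi(t,\cdot)$ and $\Psi_\xi(t,\cdot)$ are regular, and
\begin{equation}\label{stab}
\|P_{\xi,i}(t)-P_{x,i}(t)\|+\|\Phi_\xi(t,0)-\Phi_x(t,0)\|\le Q\int_0^t\|\xi(s)-x(s)\|\,ds .
\end{equation}
The functions $F(x(\cdot))$, $\dot x$ and $q_1,\dots,q_k$ are regular as well.
\end{lem}
\begin{proof}
Write $A=A(\xi(t))$ and $P=P_{\xi,i}$. If $i\ge1$, then $P=W(W^\top W)^{-1}W^\top$ with $\dot W=AW$, and differentiation gives
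\begin{equation}\label{ric}
\dot P=(I-P)AP+PA^\top(I-P).
\end{equation}
This also holds for $i=0$, where $P=0$. Since $A$ is bounded and Lipschitz in $t$ and $\|P\|\le1$, equation \eqref{ric} shows first that $P$ is Lipschitz and then that $\dot P$ is. The same argument applies to the linear equations satisfied by the propagators in either time variable. The right-hand side of \eqref{ric} is Lipschitz in $(A,P)$ on bounded sets in the spectral norm, as is $A\Phi$ in $(A,\Phi)$. Gronwall's inequality therefore yields \eqref{stab}.

The right-hand side of \eqref{xeq} is Lipschitz in $t$, so $x$ is regular. Hence $\frac d{dt}F(x)=J(x)\dot x$ is Lipschitz and $F(x(\cdot))$ is regular. The regularity of $\dot x$ and $q_i$ now follows from \eqref{xeq} and the definition of $q_i$.
\end{proof}

Next we apply a propagator to a single vector. Let $B(t)=A(\xi(t))$ and $X=\Phi_\xi$, or let $B(t)=-A(\xi(t))^\top$ and $X=\Psi_\xi$. Given $s,t\in[0,T]$ in either order, a vector $y_0$ and an integer $n\ge1$, put $\tau=(t-s)/n$ and $s_j=s+j\tau$, and compute
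\begin{equation}\label{rk}
y_{j+1}=y_j+\tau B(s_j+\theta_j\tau)\big(y_j+\theta_j\tau B(s_j)y_j\big),\qquad0\le j<n .
\end{equation}
For $p=1$ we take $\theta_j=0$, which is Euler's method. For $p=3/2$ the $\theta_j$ are independent and uniform on $[0,1]$, which is the step of \cite{Daun,KW}. We denote $y_n$ by $\widetilde\Phi_n(t,s)y_0$ or $\widetilde\Psi_n(t,s)y_0$, respectively. It costs at most $2n$ product queries. Each call uses fresh random numbers, while its inputs $\xi$ and $y_0$ may depend on earlier ones. The next estimate is standard, and we prove it to record the dependence on $t-s$.

\begin{lem}\label{lem:rk}
Under Assumption A, for admissible $\xi$ and $0\le j\le n$,
\[
\rms{y_j-X(s_j,s)y_0}\le Q(t-s)^2n^{-p}\rms{y_0}.
\]
\end{lem}
\begin{proof}
By conditioning we may take $\xi$ and $y_0$ to be fixed. Each step multiplies the norm by at most $1+Q|\tau|$, so $\|y_j\|\le Q\|y_0\|$. Write \eqref{rk} as $y_{j+1}=(X(s_{j+1},s_j)+D_j)y_j$. The integral equation of the propagator gives
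\[
X(s_{j+1},s_j)=I+\tau\int_0^1B(s_j+\theta\tau)\big(I+\theta\tau B(s_j)\big)\,d\theta+O(|\tau|^3).
\]
As $B$ is Lipschitz, $\|D_j\|\le Q\tau^2$, and in the randomized case $\|\mathbb ED_j\|\le Q|\tau|^3$. Now
\[
y_j-X(s_j,s)y_0=\sum_{l<j}X(s_j,s_{l+1})D_ly_l ,
\]
whose norm is at most $Qn\tau^2\|y_0\|$. This proves the case $p=1$. In the randomized case $y_l$ depends only on $\theta_0,\dots,\theta_{l-1}$, so the vectors $X(s_j,s_{l+1})(D_l-\mathbb ED_l)y_l$ are orthogonal in mean square. The sum is then bounded in $\rms\cdot$ by $Q(\sqrt n\,\tau^2+n|\tau|^3)\|y_0\|\le Q(t-s)^2n^{-3/2}\|y_0\|$.
\end{proof}

Applying a projector at one time is a least-squares problem whose condition number does not depend on the rank. This removes the index from the cost.

\begin{lem}\label{lem:proj}
Let Assumption A hold, let $\xi$ be admissible and let $P=P_{\xi,i}$ with $0\le i\le k$. For $t\in[0,T]$, a vector $y$ and $n\ge1$, one can compute with at most $Qn$ product queries a vector $\widetilde P_n(t)y$ such that
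\[
\rms{\widetilde P_n(t)y-P(t)y}\le Qn^{-p}\rms y .
\]
\end{lem}
\begin{proof}
Let $\Phi=\Phi_\xi(t,0)$ and let $\Pi$ be the known orthogonal projector onto $\mathcal W_i$. We have $P(t)y=\Phi u_*$, where $u_*\in\mathcal W_i$ satisfies $\Pi\Phi^\top(y-\Phi u_*)=0$ and $\|u_*\|\le\kappa\|y\|$. The eigenvalues of $\Pi\Phi^\top\Phi$ on $\mathcal W_i$ lie in $[\kappa^{-2},\kappa^2]$. Thus $u\mapsto u+\kappa^{-2}\Pi\Phi^\top(y-\Phi u)$ contracts $\mathcal W_i$ towards $u_*$ with factor $1-\kappa^{-4}$. By Lemma \ref{lem:rk}, its computable version
\begin{equation}\label{rich}
u^+=u+\kappa^{-2}\Pi\,\widetilde\Psi_{n'}(0,t)\big(y-\widetilde\Phi_{n'}(t,0)u\big)
\end{equation}
satisfies
\[
\rms{u^+-u_*}\le\big(1-\kappa^{-4}+Q_1(n')^{-p}\big)\rms{u-u_*}+Q_1(n')^{-p}\rms y
\]
with $Q_1=Q_1(L,T)$. Fix integers $n_*$ and $j_*$ such that $Q_1/n_*\le\kappa^{-4}/2$ and $(1-\kappa^{-4}/2)^{j_*}\le1/8$. Start from $u_0=0$, and obtain $u_l$ from $u_{l-1}$ by $j_*$ iterations of \eqref{rich} with $n'=n_*2^l$. Then
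\[
\rms{u_l-u_*}\le\tfrac18\rms{u_{l-1}-u_*}+Q2^{-pl}\rms y .
\]
Since $2^p<4$, induction gives $\rms{u_l-u_*}\le Q2^{-pl}\rms y$. Stop at the first $l$ with $2^l\ge n$ and return $\widetilde\Phi_n(t,0)u_l$. The error bound follows from Lemma \ref{lem:rk}, and the costs form a geometric sum bounded by $Qn$.
\end{proof}

\section{Numerical analysis for a multilevel scheme}
By \eqref{xeq}, the position needs only the action of the projector on the force. Calling Lemma \ref{lem:proj} with full accuracy at every grid point would multiply its cost by the number of points. We avoid this loss by projecting only small residuals on the finer grids.

\subsection{Quantification of the projection error}
For $K\ge0$ let
\[
\mathcal T_K=\{jT2^{-K}:0\le j\le2^K\},\qquad N_K=2^{5K/4}.
\]
Note that $4^{-K}\le N_K^{-p}$. Fix an admissible path $\xi$, a projector $P=P_{\xi,i}$, vectors $f(t)$ for $t\in\mathcal T_K$ and an integer $\nu\ge1$, and put $n_l=\lceil\nu2^{5(K-l)/4}\rceil$. The following \emph{sweep} computes $w(t)\approx P(t)f(t)$ on $\mathcal T_K$.

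First set $w(t)=\widetilde P_{n_0}(t)f(t)$ for $t=0,T$. Then, for $l=1,\dots,K$ and $t\in\mathcal T_l\setminus\mathcal T_{l-1}$, put $H=T2^{-l}$ and $t_\pm=t\pm H\in\mathcal T_{l-1}$, and compute
\begin{equation}\label{sweep}
\left\{\begin{aligned}
a&=\frac12\sum_\pm\widetilde\Phi_{n_l}(t,t_\pm)\,w(t_\pm),\\
b&=\frac12\sum_\pm\widetilde\Psi_{n_l}(t,t_\pm)\big(f(t_\pm)-w(t_\pm)\big),\\
w(t)&=a+\widetilde P_{n_l}(t)\big(f(t)-a-b\big).
\end{aligned}\right.
\end{equation}
The two components of $f(t_\pm)$ are transported by different equations. By \eqref{transport}, $a$ is then nearly in the range of $P(t)$ and $b$ is nearly in its kernel.

\begin{thm}\label{thm:sweep}
Let Assumption A hold. Let $\xi$ and $f$ be as above, possibly random, let $g$ be a nonrandom regular function, and put $\delta=\max_{t\in\mathcal T_K}\rms{f(t)-g(t)}$. The sweep uses at most $Q\nu N_K$ product queries, and
\[
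\max_{t\in\mathcal T_K}\rms{w(t)-P(t)f(t)}\le Q\nu^{-p}\big(N_K^{-p}+\delta\big).
\]
\end{thm}
\begin{proof}
Since $n_l\le2\nu2^{5(K-l)/4}$, the number of queries is at most
\[
Q\sum_{l=0}^K2^ln_l\le Q\nu N_K\sum_{l\ge0}2^{-l/4}\le Q\nu N_K.
\]
Put $\Delta=w-Pf$ and $\varepsilon_l=\max_{t\in\mathcal T_l}\rms{\Delta(t)}$. Lemma \ref{lem:proj} gives $\varepsilon_0\le Qn_0^{-p}(1+\delta)$. For $t\in\mathcal T_l\setminus\mathcal T_{l-1}$ define
\[
a^\circ=\frac12\sum_\pm\Phi_\xi(t,t_\pm)P(t_\pm)f(t_\pm),\qquad
b^\circ=\frac12\sum_\pm\Psi_\xi(t,t_\pm)(I-P(t_\pm))f(t_\pm),
\]
and $r^\circ=f(t)-a^\circ-b^\circ$. By \eqref{transport}, $P(t)a^\circ=a^\circ$ and $P(t)b^\circ=0$, so that
\begin{equation}\label{exact}
P(t)f(t)=a^\circ+P(t)r^\circ .
\end{equation}
The matrix function $\Lambda(s)=\Phi_\xi(t,s)P(s)+\Psi_\xi(t,s)(I-P(s))$ is regular by Lemma \ref{lem:reg}, and $\Lambda(t)=I$. Hence $r^\circ=\Lambda(t)f(t)-\frac12\sum_\pm\Lambda(t_\pm)f(t_\pm)$. Splitting $f=g+(f-g)$ and applying \eqref{second} to $\Lambda g$, we find
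\begin{equation}\label{res}
\rms{r^\circ}\le Q(H^2+\delta).
\end{equation}

Let $\bar\Delta=\frac12(\Delta(t_-)+\Delta(t_+))$. Then $a=a^\circ+\bar\Delta+\alpha_1$ and $b=b^\circ-\bar\Delta+\alpha_2$, where, with all propagators taken at $(t,t_\pm)$,
\begin{align*}
\alpha_1&=\frac12\sum_\pm\Big[(\widetilde\Phi_{n_l}-\Phi_\xi)w(t_\pm)+(\Phi_\xi-I)\Delta(t_\pm)\Big],\\
\alpha_2&=\frac12\sum_\pm\Big[(\widetilde\Psi_{n_l}-\Psi_\xi)\big(f(t_\pm)-w(t_\pm)\big)-(\Psi_\xi-I)\Delta(t_\pm)\Big].
\end{align*}
The vectors $w(t_\pm)$ and $f(t_\pm)-w(t_\pm)$ are bounded in $\rms\cdot$ by $Q+\delta+\varepsilon_{l-1}$, and the exact propagators differ from $I$ by $O(H)$. Lemma \ref{lem:rk} and $H\le T$ thus give
\begin{equation}\label{alpha}
\rms{\alpha_1}+\rms{\alpha_2}\le QH\varepsilon_{l-1}+Qn_l^{-p}(H^2+\delta).
\end{equation}
The inherited error $\bar\Delta$ cancels in the computed residual:
\[
r:=f(t)-a-b=r^\circ-\alpha_1-\alpha_2.
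\]
Subtracting \eqref{exact} from the last equation of \eqref{sweep} yields
\[
\Delta(t)=\bar\Delta+\alpha_1-P(t)(\alpha_1+\alpha_2)+\big(\widetilde P_{n_l}(t)r-P(t)r\big).
\]
We bound the last term by Lemma \ref{lem:proj} and use \eqref{res} and \eqref{alpha} to obtain
\[
\varepsilon_l\le(1+Q2^{-l})\varepsilon_{l-1}+Qn_l^{-p}(4^{-l}+\delta).
\]
The product of the factors $1+Q2^{-l}$ is bounded, so
\[
\varepsilon_K\le Q\nu^{-p}\Big(N_K^{-p}\sum_{l=0}^K2^{(5p/4-2)l}+\delta\sum_{l=0}^K2^{-5p(K-l)/4}\Big).
\]
Both sums are bounded, the first because $5p/4\le15/8<2$.
\end{proof}

\subsection{Error estimate}
We solve \eqref{xeq} by a Picard iteration in which the grid is refined at every step. Let $\cut_R$ be the nearest-point projection onto the closed ball of radius $R$ about the origin. The integers $\nu$ and $K_0$ will be chosen depending only on $L$ and $T$. Start from $\xi^{K_0}\equiv x_0$. For $K>K_0$, put $\xi=\xi^{K-1}$ and $f(t)=F(\xi(t))$ on $\mathcal T_K$, and let $w$ be the output of the sweep for $P_{\xi,k}$. Set
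\begin{equation}\label{picard}
\left\{\begin{aligned}
u(t)&=\cut_{2L}\big((I-\xi(t)\xi(t)^\top)f(t)-2w(t)\big),&&t\in\mathcal T_K,\\
\xi^K(t)&=\cut_1\Big(x_0+\int_0^tu(s)\,ds\Big),&&t\in[0,T],
\end{aligned}\right.
\end{equation}
where $u$ is interpolated linearly between grid points. Since $\cut_1$ is nonexpansive, every $\xi^K$ is admissible.

\begin{thm}\label{thm:up}
Let $1\le k\le d-1$ and $N\ge1$. Under Assumption A there are deterministic methods $(p=1)$ and randomized methods $(p=3/2)$ with the following errors.
\begin{itemize}
\item[(a)] With $N$ product queries, $\mathrm{err}^x\le QN^{-p}$ and, for any one prescribed $i$, $\mathrm{err}^{v_i}\le QN^{-p}$.
\item[(b)] With $N$ product queries, $\max_i\mathrm{err}^{v_i}\le Q\min\{1,(k/N)^p\}$.
\item[(c)] With $N$ Hessian queries, $\mathrm{err}^x+\max_i\mathrm{err}^{v_i}\le QN^{-p}$.
\end{itemize}
Here $Q$ is independent of $N$, $k$ and $d$.
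\end{thm}
\begin{proof}
For $\lambda>0$ let $\mathcal D_K=\sup_t\ee^{-\lambda t}\rms{\xi^K(t)-x(t)}$. We apply Theorem \ref{thm:sweep} with $g=F(x(\cdot))$, for which $\delta\le L\ee^{\lambda T}\mathcal D_{K-1}$. The map $\cut_{2L}$ is nonexpansive and fixes $\dot x(t)$. Comparing \eqref{picard} with \eqref{xeq}, and using \eqref{stab} with Minkowski's inequality, we get
\[
\rms{u(t)-\dot x(t)}\le Q_2\big(\ee^{\lambda t}+\nu^{-p}\ee^{\lambda T}\big)\mathcal D_{K-1}+Q_2N_K^{-p},\qquad t\in\mathcal T_K,
\]
where $Q_2=Q_2(L,T)$ does not depend on $\lambda$ or $\nu$. Choose, in this order,
\[
\lambda=16\,\ee\,Q_2,\qquad\nu=\lceil\ee^{\lambda T}\rceil,\qquad K_0\ge0\ \text{ with }\ \lambda T2^{-K_0}\le1 .
\]
Since $\dot x$ is regular and $4^{-K}\le N_K^{-p}$, interpolation gives
\[
\rms{u(s)-\dot x(s)}\le2\,\ee\,Q_2\,\ee^{\lambda s}\mathcal D_{K-1}+QN_K^{-p},\qquad s\in[0,T].
\]
We integrate and use $\cut_1x(t)=x(t)$ to obtain
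\[
\mathcal D_K\le\tfrac18\mathcal D_{K-1}+QN_K^{-p}.
\]
As $\mathcal D_{K_0}\le2$ and $(N_K/N_{K-1})^p<4$, induction yields
\begin{equation}\label{xerr}
\sup_t\rms{\xi^K(t)-x(t)}\le QN_K^{-p}.
\end{equation}
All steps up to $K$ together use at most $Q\sum_{l\le K}N_l\le QN_K$ product queries.

To compute $v_i$, take $\xi=\xi^K$ and run \eqref{rk} for $\Phi_\xi$ once from $0$ to $T$, with $y_0=v_{i,0}$ and $n=2^K\lceil2^{K/4}\rceil\in[N_K,2N_K]$. Let $f$ consist of the computed values on $\mathcal T_K$, and let $g=\Phi_x(\cdot,0)v_{i,0}$. Lemma \ref{lem:rk}, \eqref{stab} and \eqref{xerr} give $\delta\le QN_K^{-p}$. Let $w$ be the output of the sweep for $P_{\xi,i-1}$ with $\nu=1$. On $\mathcal T_K$,
\[
f-w-q_i=(I-P_{\xi,i-1})(f-g)+(P_{x,i-1}-P_{\xi,i-1})g-(w-P_{\xi,i-1}f),
\]
and each term is bounded in $\rms\cdot$ by $QN_K^{-p}$. Since $q_i$ is regular, the piecewise linear interpolant $\hat q_i$ of $f-w$ satisfies $\rms{\hat q_i(t)-q_i(t)}\le QN_K^{-p}$ on $[0,T]$. Put $\hat v_i=\hat q_i/\|\hat q_i\|$, or $\hat v_i=0$ where $\hat q_i=0$. By Lemma \ref{lem:lin}, $\|\hat v_i-v_i\|\le2\kappa\|\hat q_i-q_i\|$. So each directional vector is obtained with error $QN_K^{-p}$ from $QN_K$ further product queries.

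For (a) and (b), take the largest $K$ allowed by the cost bounds $QN_K$ and $QkN_K$, respectively. If no $K>K_0$ is allowed, return zero, which has error one. For (c), use the same random numbers for every $i$. The points at which $F$ and $J$ are needed then do not depend on $i$, so $QN_K$ Hessian queries serve all $k$ vectors.
\end{proof}

\begin{rem}
Force evaluations suffice for (a) and (b). As in the dimer method \cite{HJ}, replace $J(x)u$ for $u\neq0$ by $\|u\|\big(F(x+\ell u/\|u\|)-F(x)\big)/\ell$, whose error is at most $L\ell\|u\|/2$. For $\ell\le T$ this changes the values in \eqref{rk} by at most $Q\ell|t-s|\,\|y_0\|$. With $\ell=|t-s|n^{-p}$ the estimate of Lemma \ref{lem:rk} persists, and the later error bounds use \eqref{rk} only through that estimate.
\end{rem}

\begin{rem}
In \eqref{picard} the index enters only through the known projector $\Pi$ in \eqref{rich}. A sweep applies it at most $Q\sum_l2^l(1+\log n_l)\le Q2^K$ times. Apart from the $N$ queries, the position therefore takes $O(dN+kdN^{4/5})$ arithmetic operations.
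\end{rem}

\section{Lower bounds for arbitrary methods}
We now show that Theorem \ref{thm:up} cannot be improved when $d\ge k+3$. The dynamics, Assumption A and the queries are invariant under orthogonal changes of coordinates. We may thus take $x_0=e_1$ and $v_{i,0}=e_{i+2}$, where $e_1,\dots,e_d$ is the standard basis.

\subsection{Construction of the energies}
Choose integers $m\ge1$ and $i_0\ge0$ with $i_0+m\le k$ and $i_0+2m+2\le d$. Let $Y,Z\in\R^{m\times d}$ have the rows $e_{i_0+i+2}^\top$ and $e_{i_0+m+i+2}^\top$, $1\le i\le m$, respectively, and write
\[
\sigma=e_2^\top x,\qquad y=Yx,\qquad z=Zx .
\]
Put $\mu=L/2$ and $\sigma_1=\tanh(\mu T/2)$. For an integer $M\ge1$ let $h=\sigma_1/M$, and call $\{(j-1)h<\sigma<jh\}$ the $j$th \emph{slab}, $1\le j\le M$. Fix a nonzero $\phi\in C_c^\infty(0,1)$ with $0\le\phi\le1$, and $\chi\in C_c^\infty(-1,1)$ with $\chi=1$ near $0$. For a tuple $C=(C_1,\dots,C_M)$ of $m\times m$ matrices with $\|C_j\|\le1$, define
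\begin{equation}\label{EC}
E_C=-\mu\sigma-\sum_{j=1}^MG_j,\qquad
G_j=\eta h\,\phi\Big(\frac\sigma h-j+1\Big)\chi\Big(\frac{\|y\|^2+\|z\|^2}{h^2}\Big)z^\top C_jy .
\end{equation}

We have $G_j=\eta h^3\Theta_j(\sigma/h-j+1,y/h,z/h)$ with $\Theta_j(\sigma,y,z)=\phi(\sigma)\chi(\|y\|^2+\|z\|^2)z^\top C_jy$. On the support of $\Theta_j$, the two quadratic forms in this expression and their derivatives are bounded by absolute constants. So the derivatives of $\Theta_j$ up to order three are bounded, as multilinear forms, by an absolute constant. The $G_j$ are supported in disjoint slabs, whence $\|\nabla^2E_C\|\le Q\eta h$ and $\|\nabla^3E_C\|\le Q\eta$. Also $F(0)=\mu e_2$. We fix $\eta=\eta(L,T)>0$ so that every $E_C$ satisfies Assumption A with $L/2$ in place of $L$.

Finally, put
\[
b_j(t)=\eta h\,\phi\Big(\frac{\tanh\mu t}h-j+1\Big),\qquad\omega_j=\int_0^{T/2}b_j(t)\,dt,\qquad\Omega=\sum_{j=1}^M\omega_jC_j ,
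\]
and let $\Omega_i$ denote the $i$th column of $\Omega$. The substitution $\sigma=\tanh\mu t$ and the bound $\sigma_1<1$ show that
\begin{equation}\label{omega}
ch^2\le\omega_j\le Qh^2 .
\end{equation}

\begin{lem}\label{lem:motion}
For the energy $E_C$, the position is $x(t)=(\operatorname{sech}\mu t)e_1+(\tanh\mu t)e_2$. The directional vectors stay in $\operatorname{span}\{e_3,\dots,e_d\}$, satisfy $\|v_i(t)-v_{i,0}\|\le Qh$, and
\begin{equation}\label{encode}
\|Zv_{i_0+i}(t)-\Omega_i\|\le Qh^2,\qquad1\le i\le m,\quad T/2\le t\le T .
\end{equation}
\end{lem}
\begin{proof}
On the stated path $y=z=0$, so
\[
F=\mu e_2,\qquad J=\sum_jb_j(t)\big(Z^\top C_jY+Y^\top C_j^\top Z\big),\qquad\|J\|\le\eta h .
\]
Along this path the equations of the $v_i$ preserve $\operatorname{span}\{e_3,\dots,e_d\}$. Hence $v_i^\top F=0$, and the first equation of \eqref{sd} becomes $\dot x=\mu(I-xx^\top)e_2$, which the path solves. By uniqueness we have found the solution.

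Write $P_i=P_{x,i}$. Now $\dot v_i=(I-P_i-P_{i-1})Jv_i$, so $\|\dot v_i\|\le\eta h$. Since $A(x)P_i=JP_i$, equation \eqref{ric} gives $\|\dot P_i\|\le2\eta h$. For $i\le i_0+m$ we have $ZP_i(0)=0$ and therefore $\|ZP_i(t)\|\le Qh$. Consequently
\[
Z\dot v_{i_0+i}=ZJv_{i_0+i,0}+O(h^2)=\sum_jb_j(t)C_jYv_{i_0+i,0}+O(h^2),\qquad1\le i\le m.
\]
Here $Yv_{i_0+i,0}$ is the $i$th unit vector of $\R^m$, $Zv_{i_0+i,0}=0$, and $b_j(t)=0$ for $t\ge T/2$. Integration proves \eqref{encode}.
\end{proof}

\subsection{Quantification of the missing information}
By \eqref{encode}, approximating the directional vectors yields an estimate of $\Omega$. We bound the accuracy of any such estimate. A \emph{request} selects $j$ and $a\in\R^m$ and asks for one of the vectors $C_ja$ and $C_j^\top a$.

\begin{lem}\label{lem:sum}
Suppose a procedure makes at most $mM/2$ adaptive requests and returns a matrix $\hat\Omega$. There is a tuple $C$ with $\|C_j\|\le1$ for which
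\[
\max_{1\le i\le m}\rms{\hat\Omega_i-\Omega_i}\ge ch^p .
\]
For a deterministic procedure, $C$ can be chosen so that every request is answered by zero.
\end{lem}
\begin{proof}
Let the procedure be deterministic, and answer all requests by zero. Let $\Pi_j$ be the orthogonal projector onto the orthogonal complement of the vectors submitted with index $j$. The tuples $(\Pi_j)_j$ and $(-\Pi_j)_j$ are both consistent with the answers and lead to the same output. Since $\sum_j\operatorname{tr}\Pi_j\ge mM/2$, \eqref{omega} gives $\operatorname{tr}\sum_j\omega_j\Pi_j\ge cmh$. Some column of $\sum_j\omega_j\Pi_j$ thus has norm at least $ch$, and for one of the two signs the error in that column is at least as large.

For a randomized procedure, draw $C_1,\dots,C_M$ independently from the Haar measure on the orthogonal group $O(m)$, and fix the random numbers of the procedure. We claim that after $n$ requests the answers determine subspaces $\mathcal U_j\subset\R^m$ with $\sum_j\dim\mathcal U_j\le n$, together with the restrictions $C_j|_{\mathcal U_j}$, such that the following holds. Conditionally on the answers, the restrictions $C_j|_{\mathcal U_j^\perp}$ are independent, and each is uniformly distributed among the linear isometries of $\mathcal U_j^\perp$ onto $(C_j\mathcal U_j)^\perp$.

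This holds for $n=0$ with $\mathcal U_j=\{0\}$. Given the previous answers, the next request is fixed. If it asks for $C_ja$, the new information is exactly the image of the component of $a$ in $\mathcal U_j^\perp$, and we add this component to $\mathcal U_j$. If it asks for $C_j^\top a$, the new information is exactly the preimage of the component of $a$ in $(C_j\mathcal U_j)^\perp$, and we add this preimage to $\mathcal U_j$. In either case we condition a uniform isometry on the image or the preimage of one fixed vector. Its law is invariant under composition with the orthogonal maps that fix this vector, so its restriction to the new complement is again uniform. The other matrices are unaffected, and the claim follows by induction.

A uniform isometry has mean zero, because its law is invariant under a change of sign, and its squared Frobenius norm equals the dimension of its domain. The conditional variance of $\Omega$ given all answers is therefore $\sum_j\omega_j^2(m-\dim\mathcal U_j)$. As $\hat\Omega$ is a function of the answers,
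\[
\mathbb E\|\hat\Omega-\Omega\|_F^2\ge\mathbb E\sum_j\omega_j^2(m-\dim\mathcal U_j)\ge ch^4mM\ge cmh^3 .
\]
We average over the random numbers and exchange the two expectations. For some fixed tuple this gives $\sum_i\rms{\hat\Omega_i-\Omega_i}^2\ge cmh^3$.
\end{proof}

\subsection{Lower error bounds}
\begin{thm}\label{thm:lowv}
Let $d\ge k+3$ and $N\ge1$. For every method with at most $N$ product queries there is a smooth energy satisfying Assumption A such that
\begin{equation}\label{lowv}
\max_{1\le i\le k}\rms{\hat v_i(T)-v_i(T)}\ge c\min\{1,(k/N)^p\}.
\end{equation}
For deterministic methods this remains true if solve queries are also allowed. For every $i$ and every method with at most $N$ Hessian queries there is such an energy with $\rms{\hat v_i(T)-v_i(T)}\ge cN^{-p}$.
\end{thm}
\begin{proof}
Take $i_0=0$ and $m=\lceil k/2\rceil$, so that $2m+2\le k+3\le d$. Let $M=\max\{M_0,\lceil8N/m\rceil\}$, with $M_0=M_0(L,T)$ chosen below. A query outside the slabs has an answer independent of $C$. For a product query $(x,u)$ in the $j$th slab, the product rule applied to \eqref{EC} shows that the answer is determined by
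\begin{equation}\label{four}
C_jYx,\qquad C_j^\top Zx,\qquad C_jYu,\qquad C_j^\top Zu .
\end{equation}
The method can thus be simulated with at most $4N\le mM/2$ requests. Put $\hat\Omega_i=Z\hat v_i(T)$ for $i\le m$. By Lemmas \ref{lem:motion} and \ref{lem:sum}, for some $C$ the left-hand side of \eqref{lowv} is at least $ch^p-Qh^2$. Since $p<2$, we can choose $M_0$ so that this is at least $ch^p/2$ for all $M\ge M_0$. Finally $h=\sigma_1/M\ge c\min\{1,k/N\}$, which proves \eqref{lowv}.

To simulate a solve query $(x,u,S)$ of a deterministic method, we make the same requests and report $u$ as the solution. This is correct outside the slabs and whenever the four vectors \eqref{four} vanish, since then $J(x)u=0$. They always vanish for the tuple supplied by Lemma \ref{lem:sum}, so the simulation is exact for that tuple and the bound is unchanged.

For the last assertion take $m=1$, $i_0=i-1$ and $M=\max\{M_0,2N\}$. Each $C_j$ is now a number, so one request answers a Hessian query. The same argument applies with $\hat\Omega=Z\hat v_i(T)$.
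\end{proof}

The energies $E_C$ all have the same position trajectory. To obtain a bound for the position, we add a known force that acts after the slabs have been crossed and converts the rotation of $v_k$ into a displacement.

\begin{thm}\label{thm:lowx}
Let $d\ge k+3$ and $N\ge1$. For every method with at most $N$ queries of any of the three kinds there is a smooth energy satisfying Assumption A such that
\[
\rms{\hat x(T)-x(T)}\ge cN^{-p}.
\]
\end{thm}
\begin{proof}
Take $m=1$ and $i_0=k-1$, so that $y=e_{k+2}^\top x$ and $z=e_{k+3}^\top x$. Fix $\psi,\zeta\in C_c^\infty(\R)$ with $\psi=0$ on $(-\infty,\sigma_1]$, $\psi'>0$ on $(\sigma_1,1]$, and $\zeta(z)=z$ for $|z|\le2$. For small $\beta>0$ the energy
\[
E=E_C-\beta\psi(\sigma)\zeta(z)
\]
satisfies Assumption A. It depends only on $\sigma,y,z$. Hence $v_1,\dots,v_{k-1}$ are constant, and $(x,v):=(x,v_k)$ solves the index-1 dynamics in $\operatorname{span}\{e_1,e_2,e_{k+2},e_{k+3}\}$. The added term has no effect for $t\le T/2$, so Lemma \ref{lem:motion} gives
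\begin{equation}\label{half}
x(T/2)=(1-\sigma_1^2)^{1/2}e_1+\sigma_1e_2,\qquad v(T/2)=\cos\vartheta\,e_{k+2}+\sin\vartheta\,e_{k+3},
\end{equation}
with $|\vartheta|\le Qh$ and $\vartheta=\Omega+O(h^2)$.

Consider on $[T/2,T]$ the four-dimensional index-1 dynamics for the energy $-\mu\sigma-\beta\psi(\sigma)z$, started from \eqref{half} with an arbitrary angle $\vartheta$. This problem does not involve $h$, $C$, $k$ or $d$, and its solution is smooth in $(\vartheta,\beta)$. For $\beta=0$, the vector $v$ is constant and $x$ follows the path of Lemma \ref{lem:motion}, along which $\dot\sigma\ge\mu\operatorname{sech}^2\mu T$. For small $\beta$ we thus have $\dot\sigma>0$, uniformly in $\vartheta$. The solution never returns to the slabs, and so it coincides with the solution for $E$.

Let $\Gamma(\vartheta,\beta)$ be its value $y(T)$. We have just seen that $\Gamma(\vartheta,0)=0$. Also $\Gamma(0,\beta)=0$, because $v\equiv e_{k+2}$ and $y\equiv0$ when $\vartheta=0$. With $\rho=v^\top F(x)$, the equations \eqref{sd} and $e_{k+2}^\top F=0$ give
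\begin{align*}
\dot\rho&=2v^\top J(I-xx^\top)F-3\rho\,v^\top Jv+\rho\,x^\top F,\\
\dot y&=-y\,x^\top F-2\rho\,e_{k+2}^\top v,
\end{align*}
with $\rho(T/2)=y(T/2)=0$. At $\beta=0$ we have $J=0$, $\rho=y=z=0$ and $\sigma=\tanh\mu t$, and the derivative of $J$ along the solution with respect to $\beta$ is $\psi'(\sigma)(e_2e_{k+3}^\top+e_{k+3}e_2^\top)$. The derivatives $\rho_1$ and $y_1$ of $\rho$ and $y$ with respect to $\beta$ at $\beta=0$ therefore solve
\[
\dot\rho_1=\mu\sigma\rho_1+2\mu(1-\sigma^2)\psi'(\sigma)\sin\vartheta,\qquad
\dot y_1=-\mu\sigma y_1-2\rho_1\cos\vartheta,
\]
with zero data at $T/2$. Since $\psi'(\sigma)>0$ for $t>T/2$, variation of constants gives $y_1(T)=-c_1\sin2\vartheta$ with $c_1=c_1(L,T)>0$. Hence
\[
\gamma:=\partial_\vartheta\Gamma(0,\beta)=-2c_1\beta+O(\beta^2).
\]
We fix $\beta=\beta(L,T)$ small enough for the preceding requirements and for $\gamma\ne0$. Taylor's formula in $\vartheta$ then gives
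\[
e_{k+2}^\top x(T)=\gamma\vartheta+O(\vartheta^2)=\gamma\Omega+O(h^2).
\]

Take $M=\max\{M_0,2N\}$. Every query is answered with at most one request, so Lemma \ref{lem:sum} applies to $\hat\Omega=\gamma^{-1}e_{k+2}^\top\hat x(T)$. For some $C$ we obtain $\rms{\hat x(T)-x(T)}\ge ch^p-Qh^2$. Choosing $M_0$ as in the previous proof and using $h\ge c/N$ finishes the argument.
\end{proof}

\begin{rem}
Some restriction on $d$ is necessary in Theorem \ref{thm:lowx}. If $d=k+1$, then $\sum_jv_jv_j^\top=I-xx^\top$ and the position solves $\dot x=-(I-xx^\top)F(x)$, for which Heun's method has order two under Assumption A. We do not treat the case $d=k+2$.
\end{rem}

\section{Concluding remarks}
Under Assumption A, for $d\ge k+3$ and on a fixed time interval, reaching a small error $\varepsilon$ takes on the order of $\varepsilon^{-1/p}$ product queries for the position and $k\varepsilon^{-1/p}$ for all directional vectors. This delimits the possible improvements of the semi-implicit scheme of \cite{Z3s}. A deterministic method with the same output can neither exceed the first order nor reach error $O(\tau)$ with $o(k/\tau)$ products and solves. Randomization gains exactly half an order, and asking only for the position saves exactly the factor $k$.

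These are worst-case statements. The energies in Section 5 depend on $N$ and their fourth derivatives are not uniformly bounded, so higher orders remain possible under stronger smoothness assumptions. The constants of the multilevel scheme grow rapidly with $LT$. We have not implemented it, and we make no claim about its efficiency for stiff problems or long searches. It would be useful to determine the joint dependence of the complexity on $k$ and $LT$, and to extend the sweep \eqref{sweep} to the general equality constraints of \cite{YHZ}.

\end{document}
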